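# The Failure Probability of the Generalized Unit Clause Heuristic for the k-Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The heuristic GUC of Chao and Franco repeatedly satisfies a random literal of a random shortest clause and never backtracks. We ask how often it fails in the range where it almost always succeeds. Fix $k\ge3$ and $\alpha>0$, and draw $\lfloor\alpha r\rfloor$ random $k$-clauses on $r\to\infty$ variables. We show that the heuristic has $k-1$ thresholds $\alpha_1>\dots>\alpha_{k-1}=2/k$; put $\alpha_k=0$. For $2\le m\le k-1$ and $\alpha_{m+1}<\alpha<\alpha_m$, the failure probability is asymptotic to an explicit positive constant times $r^{1-m(m+1)/2}$. We also find its asymptotic value at all remaining ratios, including the thresholds, where fractional exponents appear. No heuristic that sets one variable at a time, irrevocably, and sees only the lengths of the remaining clauses has a smaller failure probability, at any instance size. Below $\alpha_2$ and away from the thresholds, failure is caused by rare instances, and a fixed number of restarts does not change the exponent.

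## 1. Introduction

This paper is about the reliability of a heuristic for the k-Satisfiability problem (k-SAT). An instance of k-SAT is a collection of disjunctions, called clauses, of $k$ literals each, and the task is to find a truth assignment that satisfies them all. The heuristic, GUC, makes a random literal of a shortest clause true, simplifies the instance and repeats. It fails if some clause loses all its literals.

We use the model $M(n,r,k)$, in which $n$ clauses on $r$ variables are drawn uniformly and independently. In [2] Chao and Franco introduced GUC and solved its flow equations numerically for $4\le k\le40$. They obtained a range of ratios $n/r$, of order $2^k/k$, in which it succeeds with probability bounded away from zero. In a smaller range their argument bounds the failure probability by $O(r^{-1/18})$. In [4] Chvátal and Reed proved success with probability tending to 1, at ratios of order $2^k/k$ for every $k\ge 3$, for a variant SC that gives priority only to clauses of length one and two. In [7] Frieze and Suen found the limiting success probability of GUC for $k=3$. It is 1 below the ratio $2/3$, it is 0 above $3.003\ldots$, and it lies strictly between 0 and 1 in between. In [5] Coja-Oghlan reached the ratio $(1-o_k(1))2^k\ln k/k$ with a different algorithm.

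These results say when the failure probability tends to zero. We know of none that determines its order for GUC in that range. Here we show that the order changes repeatedly as the ratio decreases. Fix $k\ge3$ and $\alpha>0$, let $n=\lfloor\alpha r\rfloor$, let $F$ be the failure probability, and put $T_m=m(m+1)/2$. There are thresholds $\alpha_1>\dots>\alpha_{k-1}=2/k>\alpha_k=0$ such that

$$F\sim\Lambda_m(\alpha)\,r^{1-T_m}\qquad\text{for }\alpha_{m+1}<\alpha<\alpha_m,\quad 2\le m\le k-1,$$

where $\Lambda_m(\alpha)>0$ is an explicit integral. The successive orders are $r^{-2},r^{-5},r^{-9},r^{-14},\dots$. At $\alpha=\alpha_m$ the probability is asymptotic to a constant times $r^{(2m+4)/5-T_m}$ if $2\le m\le k-2$, and to a constant times $r^{(m+2)/3-T_m}$ if $m=k-1$. For $\alpha>\alpha_2$ we find the limit of $F$, which extends the theorem of [7] to every $k$. Each $\alpha_m$ is located within a factor $2+2/m$ by a closed formula. For fixed $m$ it has order $2^k/k$.

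Two further results explain what these rates mean. First, GUC has the least failure probability, for every $n$ and $r$, among the *blind* rules defined in Section 3. These include SC and the Unit Clause heuristic. Second, below $\alpha_2$ and away from the thresholds, GUC fails on a typical instance with probability $o(F)$. Yet any fixed number of independent runs on one random instance all fail with probability of order $F$.

Several papers treat related questions. The closest in spirit is that of Scott and Sorkin [12]. In a model with independently included clauses, they show that the pure literal rule fails with probability of order $r^{-(k-2)}$ below its threshold, because of small subformulas. There the exponent does not depend on the ratio. Limiting success probabilities are found for a list colouring heuristic in [8] and for unit clause propagation on k-XORSAT in [3]. Deroulers and Monasson [6] study the last transition, our $\alpha_1$, by methods of statistical physics. With similar methods, Altarelli, Monasson and Zamponi [1] follow the shortest clause length under GUC for k-XORSAT and its extensions. They argue that GUC has the largest threshold in a class of heuristics much like our blind rules.

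The flow equations we use come from [2], and the treatment of short clauses as a queue comes from [2] and [7]. The scales $r^{1/3}$ and $r^{2/5}$ that appear at the thresholds are those found by Newell [11] for queues near saturation.

## 2. k-Satisfiability and the Probabilistic Model

Let $V$ be a set of $r$ Boolean variables. A literal is a variable or its negation, and $comp(l)$ is the complement of the literal $l$. An $i$-clause, or clause of length $i$, is a set of $i$ literals on distinct variables. It is satisfied when one of them is true. An instance $I$ drawn from $M(n,r,k)$ is a list of $n$ independent, uniformly distributed $k$-clauses on $V$.

Except in Theorems 1 and 2, $k\ge3$ and $\alpha>0$ are fixed, $n=\lfloor\alpha r\rfloor$ and $r\to\infty$. Constants may depend on $k$ and $\alpha$. A probability is *negligible* if it is $O(r^{-A})$ for every $A$. We write $x^+=\max(x,0)$ and

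$$T_m=\frac{m(m+1)}2,\qquad H_m=1^1\,2^2\cdots m^m .$$

## 3. The Algorithm GUC

GUC($I$):

> $j\leftarrow0$
>
> While $I$ contains a clause
>
>> Name a clause $c$, uniformly among the shortest clauses of $I$
>>
>> Choose $l$ uniformly from $c$ and make it true
>>
>> Delete every clause that contains $l$
>>
>> Delete $comp(l)$ from the other clauses
>>
>> If some clauses are now empty, record a failure and discard them
>>
>> $j\leftarrow j+1$

A run that records no failure produces a solution. The version in [2] stops when two complementary unit clauses appear, which happens in exactly the runs that record a failure. Let $F=F(n,r)$ be the probability of failure, taken over the instance and the random choices.

Step $j$ leads from time $j$ to time $j+1$. A clause is *hit* at a step if it loses a literal. Let $n_i(j)$ be the number of $i$-clauses at time $j$, and let $N_i(j)=n_1(j)+\dots+n_i(j)$. These numbers are zero once the run has ended.

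The *history* $\mathcal F_j$ records the literals chosen before time $j$. It also records the positions in the list of the clauses named, satisfied and hit at each of these steps. Thus it determines the lengths of the surviving clauses but does not reveal their literals.

A *blind rule* replaces the first two lines of the loop. Using only the history and its own random choices, it either names a surviving clause and takes a uniform literal from it, or selects a literal on an unassigned variable directly. GUC, SC and the Unit Clause heuristic UC of [2] are blind rules.

## 4. Analysis of GUC

We first compare GUC with the other blind rules. We then find the limit of the clause counts and define the thresholds. Next we identify the likeliest way to produce an empty clause and estimate the number of short clauses. The main results are proved at the end of the section.

The first theorem is the invariance principle of [2].

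**Theorem 1:**

Run a blind rule on $M(n,r,k)$. Given $\mathcal F_j$, the surviving clauses are independent, and each is uniform among the clauses of its length on the $r-j$ unassigned variables. Given also the choice made at step $j$, the unnamed clauses have independent fates. An $i$-clause is satisfied with probability $i/(2(r-j))$, is hit with the same probability, and is otherwise unchanged.

**Proof:**

Use induction on $j$. Given $\mathcal F_j$ and the named clause, if there is one, the chosen literal is independent of the unnamed clauses. This gives the stated probabilities. Conditioning a clause on being hit, or on being unchanged, leaves it uniform on the remaining variables and does not affect the other clauses. ∎

**Theorem 2:**

Let $r\ge k$ and $n'\ge n$. Every blind rule fails on $M(n',r,k)$ with probability at least $F(n,r)$. In particular, $F(n,r)$ is nondecreasing in $n$.

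**Proof:**

We couple the two runs. Until the other rule fails, we keep an injection $\varphi$ from the surviving clauses of GUC to those of the other run, with $|\varphi(c)|\le|c|$. Such an injection exists at time 0.

Suppose GUC names $c_0$. If the other rule names $\varphi(c)$ for some $c\ne c_0$, redefine $\varphi(c)$ to be $\varphi(c_0)$. This is allowed because $|\varphi(c_0)|\le|c_0|\le|c|$. Each unnamed clause of GUC now has an unnamed partner.

Couple the fates of different pairs independently, using Theorem 1. Partners of equal length get the same fate. For partners of unequal length, let $c$ be satisfied whenever $\varphi(c)$ is. Then every surviving $c$ has a surviving partner that is no longer than $c$, unless the other rule has failed. If $c$ becomes empty, so does $\varphi(c)$. ∎

We turn to the flow equations. Let $W_i(j)$ be the number of $(i+1)$-clauses hit at step $j$. Let $Z_i(j)$ be the number of unnamed clauses of length at most $i$ that are satisfied or emptied at that step. Since GUC names a shortest clause,

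$$N_i(j+1)=(N_i(j)-1)^++W_i(j)-Z_i(j).\tag{1}$$

For $y\in\mathbb R^k$ put $x_i=y_i-y_{i-1}$, with $y_0=0$ and $x_{k+1}=0$, and define

$$b_i(t,y)=\frac{(i+1)x_{i+1}-x_1-\sum_{l\le i}l\,x_l}{2(1-t)}.\tag{2}$$

By Theorem 1, the conditional mean of $W_i(j)-Z_i(j)$ is $b_i(j/r,N(j)/r)+O(1/(r-j))$. We therefore look for locally Lipschitz functions $y_1,\dots,y_k$ on $[0,1)$ with $y(0)=(0,\dots,0,\alpha)$ and, almost everywhere,

$$y_i'=b_i(t,y)-1+\eta_i,\qquad y_i\ge0,\qquad\eta_i\ge0,\qquad\eta_iy_i=0.\tag{3}$$

Here $\eta_i$ represents the fraction of steps at which no clause has length at most $i$. Put $\eta_0=1$ and $p_i=\eta_{i-1}-\eta_i$.

We use Skorokhod's lemma [9, Lemma 3.6.14]. Let $f$ be continuous with $f(0)\ge0$. Then there is exactly one continuous nondecreasing $\ell$ with $\ell(0)=0$ such that $f+\ell\ge0$ and $\ell$ increases only where $f+\ell=0$. It is $\ell(t)=\max_{u\le t}(-f(u))^+$. The map $\Gamma f=f+\ell$ is therefore 2-Lipschitz in the supremum norm.

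**Lemma 1:**

System (3) has a unique solution. It is continuous in $\alpha$, uniformly on compact subsets of $[0,1)$, and it satisfies $x_i\ge0$ and $0\le p_i\le1$. For each $\delta>0$, except with negligible probability,

$$|N_i(j)/r-y_i(j/r)|\le r^{-0.45}\qquad(1\le i\le k)\tag{4}$$

holds for all $j\le(1-\delta)r$.

**Proof:**

By Skorokhod's lemma, (3) is equivalent to

$$y_i=\Gamma\Big(y_i(0)+\int_0^{\,\cdot}\big(b_i(u,y(u))-1\big)\,du\Big).$$

On $[0,1-\delta]$ the map $b$ is linear in $y$ with bounded coefficients. Picard iteration and Gronwall's inequality give existence, uniqueness and continuity in $\alpha$.

Let $U_i(j)$ be the number of times $h<j$ with $N_i(h)=0$. By (1), $N_i=S_i+U_i$, where

$$S_i(j)=N_i(0)+\sum_{h<j}\big(W_i(h)-Z_i(h)-1\big).$$

We have $U_i(j+1)=\max(U_i(j),1-S_i(j))$ and $U_i(j)\ge-S_i(j)$. So $U_i(j)$ is within 1 of $\max_{h\le j}(-S_i(h))^+$, and $N_i$ is within 1 of $\Gamma S_i$.

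Given $\mathcal F_h$, the variable $W_i(h)-Z_i(h)$ is a sum of independent bounded terms with total variance $O(1)$. Its centred moment generating function is at most $e^{C\theta^2}$ for $|\theta|\le1$. Take $\theta=\pm r^{-1/2}$ in Doob's inequality. It shows that, except with negligible probability, the martingale part of $S_i$ stays within $r^{0.54}$ of zero.

In that case the largest error $\varepsilon(j)$ in (4) up to time $j$ satisfies

$$\varepsilon(j)\le O(r^{-0.46})+\frac Cr\sum_{h<j}\varepsilon(h),$$

and Gronwall's inequality gives (4). It also follows that $U_i(\lfloor tr\rfloor)/r\to\int_0^t\eta_i$ in probability.

Finally, $N_i\ge N_{i-1}$, and $U_{i-1}-U_i$ has increments 0 or 1, where $U_0(j)=j$. Passing to the limit gives $x_i\ge0$ and $0\le p_i\le1$. ∎

The limiting flow into length $i$ is

$$w_i(t)=\frac{(i+1)\,x_{i+1}(t)}{2(1-t)}\qquad(1\le i\le k),$$

so that $w_k=0$. A dot will denote the operator $(1-t)\,d/dt$. Subtracting consecutive equations of (3) gives

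$$\dot w_i=\frac{i+1}2\,(w_{i+1}-p_{i+1})-i\,w_i\qquad(1\le i\le k-1).\tag{5}$$

If the terms $p_{i+1}$ are dropped, the solution with the same initial values is

$$\bar w_i(t)=\frac{k\alpha}2\binom{k-1}{i}(1-t)^i\Big(\frac t2\Big)^{k-1-i}.$$

These are the flows of UC found in [2]. The maximum of $\bar w_m$ is $\alpha/\beta_m$, where, with $0^0=1$,

$$\beta_m=\frac{2^{k-m}\,(k-1)^{k-1}}{k\binom{k-1}{m}\,m^m\,(k-1-m)^{k-1-m}}.$$

**Lemma 2:**

For $1\le i\le k-1$ the following hold.

a) $\bar w_i-1-2/i\le w_i\le\bar w_i$.

b) On an interval where $y_i=0$ we have $\eta_i=1-w_i$, and hence $w_i\le1$. Conversely, if $y_i(t_0)=0$ and $w_i\le1$ on $[t_0,1)$, then $y_i=0$ on $[t_0,1)$.

c) Write $y^\alpha$ for the solution at ratio $\alpha$. For $\theta\ge1$ we have $\theta y^\alpha\le y^{\theta\alpha}$ in every coordinate.

**Proof:**

a) Put $d_i=\bar w_i-w_i$ and $d_k=0$. Then $d_i(0)=0$ and

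$$\dot d_i+i\,d_i=\tfrac{i+1}2\,(d_{i+1}+p_{i+1}).$$

If $0\le d_{i+1}\le1+2/(i+1)$, the right side lies in $[0,i+2]$. Hence $0\le d_i\le1+2/i$, and downward induction applies.

b) Since $x\ge0$, we have $b_i\le w_i$, with equality when $y_i=0$. The first statement now follows from (3). For the second, $y_i'\le w_i-1\le0$ wherever $y_i>0$.

c) We have $\sum_{l\le i}l\,x_l=i\,y_i-\sum_{l<i}y_l$. So for every $i\le k$ and $l\ne i$, the coefficient of $y_l$ in (2) is nonnegative. Put $g_i=(\theta y_i^\alpha-y_i^{\theta\alpha})^+$. Where $g_i>0$ we have $\eta_i^\alpha=0$, and so, on compact intervals,

$$g_i'\le b_i(t,\theta y^\alpha-y^{\theta\alpha})-(\theta-1)\le C\sum_lg_l .$$

Where $g_i=0$ its derivative vanishes almost everywhere. As $g(0)=0$, Gronwall's inequality gives $g=0$. ∎

Define the thresholds by

$$\alpha_m=\sup\{\alpha\ge0:\ y_m\equiv0\}\qquad(1\le m\le k).$$

**Theorem 3:**

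Let $1\le m\le k-1$.

a) $0=\alpha_k<\alpha_{k-1}=2/k<\dots<\alpha_1$, and $\beta_m\le\alpha_m\le(2+2/m)\beta_m$.

b) If $\alpha_{m+1}<\alpha\le\alpha_m$, then $y_m\equiv0$, $w_m\not\equiv0$ and $w_m\le\alpha/\alpha_m$. At $\alpha=\alpha_m$ the maximum of $w_m$ is 1.

c) If $\alpha\le\alpha_1$, there is $\delta>0$ such that $y=0$ on $[1-\delta,1)$ and, except with negligible probability, the run has ended by time $J=\lfloor(1-\delta)r\rfloor$.

**Proof:**

By Lemma 2b, $y_m\equiv0$ if and only if $w_m\le1$ throughout. Lemma 2a then gives the bounds on $\alpha_m$. Since $\beta_{k-1}=2/k$ and $w_{k-1}(0)=k\alpha/2$, we get $\alpha_{k-1}=2/k$.

By Lemma 2c and continuity, $y_m\equiv0$ exactly when $\alpha\le\alpha_m$. In that range $w_m=(m+1)y_{m+1}/(2(1-t))$. So $w_m\not\equiv0$ when $\alpha>\alpha_{m+1}$, and Lemma 2c gives $w_m\le\alpha/\alpha_m$.

The condition $\max w_m<1$ survives a small increase of $\alpha$, because $y$ is continuous in $\alpha$ and $w_m\le\bar w_m$ is small near $t=1$. It therefore fails at $\alpha_m$. It holds at $\alpha_{m+1}$, where $w_m\equiv0$. Thus $\alpha_{m+1}<\alpha_m$, and a) and b) are proved.

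For c), we have $x_1=0$, so Lemma 2a gives $y_k(t)=O((1-t)^2)$. Choose $\delta$ with $y_k(1-2\delta)<\delta$. Now $y_k'\le-1$ wherever $y_k>0$, and each step of the run deletes a clause. Together with (4), this proves both claims. ∎

The flows can be computed one length at a time, as in [2]. Let $m\le k-2$ and $\alpha_{m+1}<\alpha\le\alpha_m$. Put $v_{k-1}=\bar w_{k-1}$ and $t_{k-1}=0$, and note that $v_{k-1}(0)>1$. Given $v_{i+1}$ and $t_{i+1}$, let $v_i=0$ up to $t_{i+1}$. From then on let it follow

$$\dot v_i=\frac{i+1}2\,(v_{i+1}-1)-\frac{i-1}2\,v_i .\tag{6a}$$

If this solution rises above 1, let $t_i$ be the time of the crossing. After $t_i$ let $v_i$ follow

$$\dot v_i=\frac{i+1}2\,v_{i+1}-i\,v_i .\tag{6b}$$

Stop the construction when $i=m$ or when $v_i$ never rises above 1.

**Lemma 3:**

a) For $m\le k-2$ and $\alpha_{m+1}<\alpha\le\alpha_m$, the construction reaches $i=m$, and $w_m=v_m^+$.

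b) Let $\alpha=\alpha_m$ with $1\le m\le k-1$. Then $w_m$ equals 1 at a single point $\tau$, and $1-w_m(t)\sim\gamma|t-\tau|^\nu$ as $t\to\tau$, for some $\gamma>0$. If $m\le k-2$, then $\nu=2$ and $\tau>0$. If $m=k-1$, then $\nu=1$, $\tau=0$ and $\gamma=k-1$.

**Proof:**

Let $m\le k-2$. We first show that each constructed $v_i$ with $i\le k-2$ has a peak $\tau_i$ such that

$$\dot v_i>0\text{ on }(t_{i+1},\tau_i),\qquad\dot v_i<0\text{ on }(\tau_i,1),\qquad\ddot v_i(\tau_i)<0,\qquad\tau_i>\tau_{i+1}.$$

Here $\tau_{k-1}=0$, and $\dot v_{k-1}<0$ throughout.

The right sides of (6a) and (6b) agree when $v_i=1$. So $g=\dot v_i$ is continuous on $(t_{i+1},1)$, and

$$\dot g+\kappa g=\tfrac{i+1}2\,\dot v_{i+1}$$

with $\kappa$ piecewise constant. Multiplied by a positive integrating factor, $g$ strictly increases before $\tau_{i+1}$ and strictly decreases after it. If $i=k-2$, its initial value is positive. Otherwise its initial value is zero and $t_{i+1}<\tau_{i+1}$. Hence $g$ is positive until after $\tau_{i+1}$ and has at most one zero. At such a zero $\dot g<0$.

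There is a zero. Indeed, $v_{i+1}\to0$ as $t\to1$, by induction from (6b). Neither equation then allows $v_i$ to increase for ever. This proves the claim about the peaks.

Let $i_0\ge m$ be the index at which the construction stops. Let $t^*$ be the time at which $v_{i_0}$ first leaves $[0,1]$. This time exists, since under (6a) the derivative is eventually below a negative constant as long as $v_{i_0}\ge0$. On $[0,t^*]$ set $x_1=0$, and set $v_i=0$ for $i<i_0$. Set $\eta_k=0$. For $i<k$ let $\eta_i=1-v_i$ until $v_i$ first exceeds 1, and $\eta_i=0$ afterwards. Substitution in (5) shows that the flows $v_i$ then define a solution of (3). By uniqueness, $w_i=v_i$ on $[0,t^*]$.

Suppose $v_{i_0}$ leaves $[0,1]$ through 1. Then $i_0=m$. Near $t^*$ we have $y_m=0<y_{m+1}$, so $p_{m+1}=1-w_m$. By (5), $w_m$ is continuously differentiable there, and its derivative at $t^*$ is positive. This contradicts $w_m\le1$.

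So $v_{i_0}$ leaves through 0, and $t^*>\tau_{i_0}>\tau_{i_0+1}$. By (6a), $v_{i_0+1}(t^*)<1$, and $v_{i_0+1}$ decreases from then on. After $t^*$, the functions $v_i$ with $i>i_0$ satisfy (5) with $p=0$. Downward induction gives $w_i\le v_i$ for these $i$. By Lemma 2b, $y_{i_0+1}=0$ on $[t^*,1)$. Thus $w_{i_0}=v_{i_0}^+\le1$ throughout, so $\alpha\le\alpha_{i_0}$. This forces $i_0=m$ and proves a). It also proves b) for $m\le k-2$.

Now let $m=k-1$ and $\alpha=2/k$. Then $w_{k-1}\le(1-t)^{k-1}<1$ for $t>0$. Near 0 we have $p_k=1-w_{k-1}$, so (5) gives $w_{k-1}'(0)=-(k-1)$. ∎

The thresholds can now be found from the condition $\max v_m=1$. For $k=3$ it reads $3\alpha_1-2\ln(3\alpha_1/2)=6$, which gives the value $3.003\ldots$ of [7]. For $k=4$ we obtain

$$v_2=\Big(3+\frac{6\alpha}5\Big)(1-t)^{1/2}-\frac{6\alpha}5(1-t)^3-3 .$$

So $\alpha_2\approx2.479$ is the root above $1/2$ of $(2\alpha+5)^6=3\cdot2^{17}\alpha$. This agrees with the value 2.5 tabulated in [2].

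We next ask how an empty clause can arise when the $m$-clauses are few and there are no shorter ones. Let $m\ge2$. A *round* starts at any time $j$ with $N_{m-1}(j)=0$. It ends at the next such time, or as soon as a clause is emptied. Every step of a round except the first names a clause shorter than $m$.

A round is a *cascade* if it has the following form. Its first step names an $m$-clause and hits exactly $m$ other $m$-clauses. Its second step names one of these and hits the other $m-1$. It continues in this way until its $m$th step names a unit clause and empties the last clause of the group. No other clause of length at most $m$ is hit.

**Lemma 4:**

Let $m\ge2$ and $\delta>0$. Condition on a history with $j\le(1-\delta)r$, $N_{m-1}(j)=0$ and $q=n_m(j)\le\sqrt r$. Put $\mathcal E=(q+\ln^2r)^{m+1}r^{-T_m-1}$. The round starting at $j$ is a cascade with probability

$$\binom{(q-1)^+}{m}\frac{H_m}{(2(r-j))^{T_m}}+O(\mathcal E).$$

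It empties a clause in some other way with probability $O(\mathcal E)$.

**Proof:**

Call a hit *upper* if it is on an $m$-clause and *lower* if it is on a shorter clause. Let the round contain $a$ upper hits and $b$ lower hits.

Suppose it empties the clause $c$. At time $j$ every clause has length at least $m$. So for each $\ell\le m$ some step of the round hits $c$ at length $\ell$. Let $c_\ell$ be the clause named at that step. Its length is then at most $\ell$, and the clauses $c,c_1,\dots,c_m$ are distinct. For each $i\le m$, the $i$ clauses $c,c_1,\dots,c_{i-1}$ must all have been hit at length $i$ during the round. Therefore

$$a\ge m,\qquad b\ge T_m-m .$$

Suppose both are equalities. Then the hits just listed are the only upper and lower hits. So $c_\ell$ has length exactly $\ell$ when it is named, and only $c,c_1,\dots,c_{m-1}$ become shorter than $m$. The round therefore consists of the $m$ steps that name $c_m,\dots,c_1$. The clause $c_\ell$ needs $m-\ell$ upper and lower hits in the $m-\ell$ steps before it is named, so it is hit at each of them. The round is a cascade.

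Put $K=2T_m+2$ and $q'=q+K\ln^2r$. Except with negligible probability, $W_m\le\ln^2r$ at each of the first $K$ steps, so that $N_m\le q'$ during these steps. By Theorem 1, a cascade has probability

$$\binom{(q-1)^+}{m}\prod_{\ell=1}^m\Big(\frac{\ell}{2(r-j)}\Big)^{\ell}\,\big(1+O(q'/r)\big),$$

which is the first claim.

If $a\ge K$, then at least $K$ upper hits occur in the first $K$ steps. This is because each step after the first uses up a clause produced by an earlier upper hit. There are at most $Kq'$ trials for these hits. Each succeeds with conditional probability $O(1/r)$ given the earlier trials. So this case has probability $O((q'/r)^K)=O(r^{-T_m-1})$.

If $a<K$, the round has at most $K$ steps. It then has at most $Kq'$ trials for upper hits and at most $K^2$ trials for lower hits. The probability of at least $a_0$ upper and $b_0$ lower hits is thus $O((q'/r)^{a_0}r^{-b_0})$. A failure that is not a cascade falls under $(a_0,b_0)=(m+1,\,T_m-m)$ or $(m,\,T_m-m+1)$. Both give $O(\mathcal E)$. ∎

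It remains to estimate $q$. Fix $m\ge1$ and $\alpha\in(\alpha_{m+1},\alpha_m]$. Call the case $\alpha<\alpha_m$ *regular* and the case $\alpha=\alpha_m$ *critical*. Take $J$ from Theorem 3c. Let $\sigma$ be the first time at which (4) fails or $N_m>\sqrt r$, or $J$ if that is earlier.

Put $R(j)=(N_m(j)-1)^+$. By (1), $R$ obeys Lindley's recursion [10], so

$$R(j)=\max_{0\le d\le j}\ \sum_{h=j-d}^{j-1}\big(W_m(h)-Z_m(h)-1\big).\tag{7}$$

For $h<\sigma$, the variable $W_m(h)$ is conditionally binomial. Its success probability is $O(1/r)$ and its mean is $w_m(h/r)+O(r^{-0.45})$. A binomial variable with parameters $s,p$ is stochastically smaller than a Poisson variable of mean $-s\ln(1-p)$. We can therefore construct, step by step, variables $\xi_h$ with $\xi_h\ge W_m(h)$ for $h<\sigma$, whose law given the past is Poisson with mean

$$\lambda_h=w_m(h/r)+r^{-0.44}.$$

These laws are not random, so the $\xi_h$ are independent. The nonnegative variables

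$$\Delta_h=\big(\xi_h-W_m(h)+Z_m(h)\big)\mathbf 1_{\{h<\sigma\}}$$

have mean $O(r^{-0.44})$. Define

$$X_d(j)=\sum_{h=j-d}^{j-1}(\xi_h-1),\qquad\hat R(j)=\max_{0\le d\le j}X_d(j).$$

By (7), $R(j)\le\hat R(j)$ for $j\le\sigma$.

In the regular case put $L=\rho_j=1$. In the critical case take $\tau$ and $\nu$ from Lemma 3 and put

$$L=r^{\nu/(2\nu+1)},\qquad u_j=\frac{j-\tau r}{L^2},\qquad\rho_j=\frac{L}{1+|u_j|^\nu}.$$

Thus $L$ is $r^{2/5}$ or $r^{1/3}$, and $|j/r-\tau|^\nu=|u_j|^\nu/L$.

**Lemma 5:**

There are $C,\epsilon>0$ such that the following hold for large $r$, uniformly in $j\le J$.

a) $\Pr(\hat R(j)\ge x)\le Ce^{-\epsilon x/\rho_j}$ for all $x\ge0$.

b) $\Pr(X_d(j)\ge0\text{ for some }d\ge KL^2)\le e^{-\epsilon^2K}$ for all $K\ge C$.

c) $\Pr(\sigma<J)$ is negligible.

d) $(\hat R(j)-R(j))/L\to0$ in probability.

**Proof:**

Let $\theta=\epsilon/\rho_j$ with $\epsilon\le1/2$. Since $\rho_j\ge1/2$, we have $\theta\le1$. Also $\lambda_h\le2$, so

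$$\psi_d:=\ln Ee^{\theta X_d(j)}\le\theta\sum_{h=j-d}^{j-1}(\lambda_h-1+2\theta).$$

The sequence $e^{\theta X_d(j)-\psi_d}$ is a martingale in $d$. By Doob's inequality, for any set $D$ of values of $d$,

$$\Pr\Big(\max_{d\in D}X_d(j)\ge x\Big)\le\exp\Big(-\theta x+\max_{d\in D}\psi_d\Big).\tag{8}$$

In the regular case take $3\epsilon<1-\alpha/\alpha_m$. Theorem 3b gives $\psi_d\le-\epsilon^2d$, and a) and b) follow.

In the critical case, Lemma 3b and Theorem 3c give $1-w_m(t)\ge\kappa|t-\tau|^\nu$ on $[0,1)$ for some $\kappa>0$. Hence $L(\lambda_h-1)\le o(1)-\kappa|u_h|^\nu$. Write $u=u_j$ and $a=d/L^2$. By homogeneity and compactness, the mean of $|z|^\nu$ over $[u-a,u]$ is at least a constant times $|u|^\nu+a^\nu$. So for some $\kappa'>0$,

$$\sum_{h=j-d}^{j-1}(\lambda_h-1)\le\frac dL\big(1-2\kappa'(|u|^\nu+a^\nu)\big).$$

With $2\epsilon\le\kappa'$ this gives

$$\psi_d\le\epsilon\,a\,(1+|u|^\nu)\big(2-\kappa'(|u|^\nu+a^\nu)\big).$$

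The right side is positive only on a bounded set of pairs $(u,a)$, so it is bounded above. For large $a$ it is at most $-\epsilon a$. Again (8) gives a) and b).

If $\sigma<J$, then either (4) fails or $\hat R(\sigma)>\sqrt r-1$. Since $\rho_j\le r^{2/5}$, part c) follows from Lemma 1, part a) and a union bound.

Outside the events in b) and c), equation (7) shows that $\hat R(j)-R(j)$ lies between 0 and the sum of $\Delta_h$ over $j-KL^2\le h<j$. This sum has mean $O(KL^2r^{-0.44})=o(L)$. Letting $r$ and then $K$ tend to infinity proves d). ∎

For $0\le\lambda<1$, let $M_\lambda$ be the maximum of a random walk from 0 whose steps are distributed as $\xi-1$, with $\xi$ Poisson of mean $\lambda$. It has the same law as $(M_\lambda+\xi-1)^+$, with $\xi$ independent of $M_\lambda$. Solving for the generating function gives the Pollaczek–Khinchine formula

$$E(1+z)^{M_\lambda}=\frac{(1-\lambda)z}{1+z-e^{\lambda z}}.$$

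Let $\mu_m(\lambda)=E\binom{M_\lambda}{m}$ be the coefficient of $z^m$. It is positive for $\lambda>0$. For example,

$$\mu_1(\lambda)=\frac{\lambda^2}{2(1-\lambda)},\qquad\mu_2(\lambda)=\frac{\lambda^3}{6(1-\lambda)}+\frac{\lambda^4}{4(1-\lambda)^2}.$$

For $\alpha_{m+1}<\alpha<\alpha_m$ define

$$\Lambda_m(\alpha)=\frac{H_m}{2^{T_m}}\int_0^1\frac{\mu_m(w_m(t))}{(1-t)^{T_m}}\,dt .$$

By Theorem 3 this is positive and finite. The main results follow.

**Theorem 4:**

If $2\le m\le k-1$ and $\alpha_{m+1}<\alpha<\alpha_m$, then $F\sim\Lambda_m(\alpha)\,r^{1-T_m}$.

**Proof:**

Until the last paragraph we allow the critical case as well. Let $G_j$ be the event that $j<\sigma$, that $N_{m-1}(j)=0$, and that no clause has been emptied by time $j$. By Theorem 3c and Lemma 5c, except with negligible probability, GUC fails exactly when some $G_j$ holds and the round starting at $j$ empties a clause. These events are disjoint. Lemmas 4 and 5a give

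$$F=\sum_{j<J}\frac{H_m}{(2(r-j))^{T_m}}\,E\Big[\mathbf 1_{G_j}\binom{R(j)}m\Big]+O\Big(r^{-T_m-1}\sum_{j<J}(\rho_j+\ln^2r)^{m+1}\Big).\tag{9}$$

The $j$th expectation is $O(\rho_j^m)$. For $s\ge2$, the sum $\sum_j\rho_j^s$ is $O(r)$ in the regular case and $O(L^{s+2})$ in the critical case. So the error term in (9) is

$$O\big(r^{-T_m}\ln^{2m+2}r+L^{m+3}r^{-T_m-1}\big),\tag{10}$$

and $F\to0$ in both cases.

Next we show that $\Pr(G_j)\to1$ uniformly in $j<J$. Suppose $j<\sigma$ and $N_{m-1}(j)>0$. Let $j-d$ be the last earlier time at which $N_{m-1}=0$. At least $d$ upper hits occurred in the $d$ steps since then, in at most $d\sqrt r$ trials. This has probability at most

$$\sum_{d\ge1}\binom{\lfloor d\sqrt r\rfloor}{d}\Big(\frac Cr\Big)^d=O(r^{-1/2}).$$

The other two conditions in $G_j$ fail with probability $o(1)$.

Lemma 5a bounds all moments of $\hat R(j)/L$. With Lemma 5d it follows that, uniformly in $j$,

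$$E\Big[\mathbf 1_{G_j}\binom{R(j)}m\Big]=E\binom{\hat R(j)}m+o(L^m).\tag{11}$$

Now take the regular case, and let $j=\lfloor tr\rfloor$ with $0<t<1-\delta$. For each $K$, the variables $\xi_{j-1},\dots,\xi_{j-K}$ converge in law to independent Poisson variables of mean $w_m(t)$. By Lemma 5b, $\hat R(j)$ converges in law to $M_{w_m(t)}$. So (11) tends to $\mu_m(w_m(t))$. Bounded convergence in (9) finishes the proof. ∎

To treat the thresholds, take $\tau,\gamma,\nu$ from Lemma 3b. Let $D_\nu=\mathbb R$ if $\nu=2$, and $D_\nu=[0,\infty)$ if $\nu=1$. For a standard Brownian motion $B$ on $D_\nu$, put

$$Y(u)=\sup_{z\in D_\nu,\ z\le u}\Big(B(u)-B(z)-\gamma\int_z^u|s|^\nu\,ds\Big).$$

**Theorem 5:**

Let $2\le m\le k-1$ and $\alpha=\alpha_m$. The constant

$$\Lambda_m^*=\frac{H_m}{m!\,(2(1-\tau))^{T_m}}\int_{D_\nu}E\big[Y(u)^m\big]\,du$$

is positive and finite, and

$$F\sim\Lambda_m^*\,r^{(2m+4)/5-T_m}\ \text{ if }m\le k-2,\qquad F\sim\Lambda_m^*\,r^{(m+2)/3-T_m}\ \text{ if }m=k-1 .$$

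**Proof:**

Let $j=\lfloor\tau r+uL^2\rfloor$ with $u\in D_\nu$. By Lemma 3b, $L(\lambda_h-1)=-\gamma|u_h|^\nu+o(1)$ uniformly for bounded $u_h$. The variance of $\xi_h$ tends to 1 there. Fix $K$. By the functional central limit theorem for the Poisson process, $\max_{d\le KL^2}X_d(j)/L$ converges in law to the supremum defining $Y(u)$, restricted to $z\ge u-K$. By Lemma 5b, $\hat R(j)/L$ converges in law to $Y(u)$.

Hence (11), divided by $L^m$, tends to $E[Y(u)^m]/m!$. By Lemma 5a this quotient is $O((1+|u|^\nu)^{-m})$, which is integrable because $m\ge2$. View the sum in (9) as an integral over $u$ with mesh $L^{-2}$. By dominated convergence it is asymptotic to $\Lambda_m^*L^{m+2}r^{-T_m}$. The constant is positive because $Y(u)$ is not almost surely zero for $u>0$. The error (10) has smaller order. ∎

For $k=3$, the next theorem is the result of Frieze and Suen [7].

**Theorem 6:**

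If $\alpha_2<\alpha<\alpha_1$, then $F\to1-e^{-\Lambda_1(\alpha)}$. If $\alpha\ge\alpha_1$, then $F\to1$.

**Proof:**

Take $m=1$ and the regular case. Given $\mathcal F_j$, step $j$ empties no clause with probability $(1-1/(2(r-j)))^{R(j)}$. Put

$$A_j=-\sum_{h<j}R(h)\ln\Big(1-\frac1{2(r-h)}\Big).$$

Then $e^{A_j}\mathbf 1\{\text{no failure by time }j\}$ is a martingale of mean 1.

We claim that $A_\sigma\to\Lambda_1(\alpha)$ in probability. By Lemma 5, the $L^1$ distance between $R(h)\mathbf 1_{\{h<\sigma\}}$ and $\max_{d\le K}X_d(h)$ tends to 0, uniformly in $h<J$, as $r$ and then $K$ tend to infinity. These truncated maxima are $K$-dependent and have bounded variance. By Chebyshev's inequality their weighted sum concentrates at its mean. In the same double limit, that mean tends to $\Lambda_1(\alpha)$. This proves the claim.

Stop the martingale at $\sigma$, or at the first $j$ with $A_{j+1}>\Lambda_1(\alpha)+1$ if that is earlier. This is a stopping time, since $A_{j+1}$ is known at time $j$. The stopped martingale is bounded, and it stops at $J$ with probability tending to 1. By Theorem 3c, $(1-F)e^{\Lambda_1(\alpha)}\to1$.

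At the ratio $\alpha_1$, the function $w_1$ is locally Lipschitz and attains the value 1. So $\int w_1^2/(1-w_1)=\infty$. By continuity in the ratio and Fatou's lemma, $\Lambda_1(\alpha')\to\infty$ as $\alpha'\uparrow\alpha_1$. The second statement now follows from the monotonicity in Theorem 2. ∎

The table shows what Theorems 4 to 6 give for $k=4$.

| Ratio | Failure probability |
|---|---|
| $0<\alpha<1/2$ | order $r^{-5}$ |
| $\alpha=1/2$ | order $r^{-13/3}$ |
| $1/2<\alpha<\alpha_2$ | order $r^{-2}$ |
| $\alpha=\alpha_2\approx2.479$ | order $r^{-7/5}$ |
| $\alpha_2<\alpha<\alpha_1$ | tends to a limit in $(0,1)$ |
| $\alpha\ge\alpha_1$ | tends to 1 |

Finally we ask whether failure is due to the instance or to the random choices. Let $f(I)$ be the probability that GUC fails on the instance $I$, so that $F=Ef(I)$.

**Theorem 7:**

Let $2\le m\le k-1$ and $\alpha_{m+1}<\alpha<\alpha_m$.

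a) $f(I)/F\to0$ in probability.

b) For each fixed $s\ge1$, the probability that $s$ independent runs on the same random instance all fail is $\Theta(r^{1-T_m})$.

**Proof:**

Let $\mathcal B_K$ be the event that, for some $\ell$ with $1\le\ell\le K$, some $\ell$ clauses of the original instance together involve at most $(k-1)\ell+1-T_m$ variables. A union bound over the clauses and the variables gives, for fixed $K$,

$$\Pr(\mathcal B_K)=\sum_{\ell\le K}O\big(r^{\ell}\cdot r^{(k-1)\ell+1-T_m}\cdot r^{-k\ell}\big)=O(r^{1-T_m}).$$

For a time $j$, let $i\le j$ be the last time with $N_m(i)=0$, and put $\ell(j)=1+\sum_{h=i}^{j-1}W_m(h)$. Suppose a cascade starts at $j$. List the clause named at step $i$ and the clauses that reach length $m$ at steps $i,\dots,j-1$. The list has $\ell(j)$ members. It includes every clause named at steps $i,\dots,j+m-1$, and it includes the clause that is emptied.

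For $i\le h<j$, the variable assigned at step $h$ occurs in at least $1+W_m(h)$ listed clauses. The variables assigned during the cascade occur in at least $m+1,m,\dots,2$ of them. So the listed clauses originally involved at most $k\ell(j)-(\ell(j)-1)-T_m$ variables. Hence $\mathcal B_K$ holds if $\ell(j)\le K$.

If $i<j<\sigma$, then $X_{j-i}(j)\ge0$ and $\ell(j)\le1+\xi_i+\dots+\xi_{j-1}$. By Lemma 5b there are numbers $\zeta_K\to0$ such that $\Pr(j<\sigma,\ \ell(j)>K)\le\zeta_K$ for all $j$ and all large $r$. Restrict the expectations in (9) to the event $\ell(j)>K$ and apply the Cauchy–Schwarz inequality. With Lemma 4 and Theorem 4, this gives

$$E\big[f(I)\mathbf 1_{\mathcal B_K^c}\big]\le\big(C\sqrt{\zeta_K}+o(1)\big)F,$$

where $C$ does not depend on $K$. Since $\Pr(\mathcal B_K)\to0$, Markov's inequality proves a).

For b), fix $K$ so large that $E[f(I)\mathbf 1_{\mathcal B_K}]\ge F/2$ for large $r$. By Hölder's inequality,

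$$F\ \ge\ E\big[f(I)^s\big]\ \ge\ \frac{(F/2)^s}{\Pr(\mathcal B_K)^{s-1}}\ =\ \Omega(r^{1-T_m}).\qquad∎$$

## 5. Conclusions

We have found the asymptotic failure probability of GUC under $M(n,r,k)$ for every fixed $k\ge3$ and every fixed ratio. The two ranges studied in [2] end at the first two of $k-1$ thresholds. Between $\alpha_{m+1}$ and $\alpha_m$, the clauses of length $m$ form a stable queue. To shorten one of them to nothing, the algorithm must at each stage name another clause that is at least as short. This takes $m+(m-1)+\dots+1$ coincidences, and it is the source of the exponents. By Theorem 2 the same rates are lower bounds for every blind rule.

The results concern reliability, and they do not raise the ratio at which random k-SAT can be solved. Three questions remain open. The first is the order of $f(I)$ on a typical instance, which Theorem 7 only shows to be smaller than $F$. The second is the behaviour when $k$ grows with $r$. The third concerns rules that are not blind, such as those that choose the sign of a variable by counting its occurrences in short clauses. Such a rule can avoid the cascade of Lemma 4, so its exponents would have to come from a different extremal problem.
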